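\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{The $L^1$-limit and the convergence rate of the empirical minimum for arbitrary unbounded functions}
\author{Claude}
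\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $V(x)=\E[v(x,Z)]$, where $v\ge0$ is only assumed to be integrable, we study the minimum of the average of $v$ over $n$ samples. We identify its limit by two dual variational formulas, which give necessary and sufficient conditions for convergence to the minimum of $V$. We then show that its $L^1$-error, in the worst case over regularization terms, equals up to universal constants the best bound obtained by replacing $v$ with a smaller function and applying uniform convergence to that function. A localized version holds for each fixed problem. These rates come from a decomposition theorem for the one-sided deviations of empirical processes. We give applications to importance sampling and to regression.
\end{abstract}

\textbf{\textit{Keywords--}} Stochastic optimization, Empirical minimum, One-sided uniform convergence, Generic chaining

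\section{Introduction}

Stochastic optimization problems are usually solved on a sample. The objective has the form $V(x)=\E[v(x,Z)]$ for a loss $v\ge0$ and a random variable $Z$. Its infimum $V^\star$ is out of reach, so one computes instead, from i.i.d.\ copies $Z_1,\dots,Z_n$ of $Z$, the empirical minimum
$$ V_n^\star=\inf_x V_n(x),\qquad V_n(x)=\frac1n\sum_{i=1}^n v(x,Z_i).$$
This is the training error in Machine Learning, and the optimal value of the sample average approximation in Monte Carlo simulation.

Bras \cite{bras} gives the bound $n^{-1/q+o(1)}$ for $\E|V_n^\star-V^\star|$ when $Z\in\R^q$, $q\ge2$, and $v$ is continuous, coercive in $x$ and locally Lipschitz in $z$, under tail conditions that allow fast growth. The dependence of $v$ on $x$ plays almost no part in this rate. This leads us to drop the regularity assumptions altogether. For an arbitrary family of losses, what is the limit of $V_n^\star$, when is it equal to $V^\star$, and what determines the rate?

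Sufficient conditions for convergence go back to \cite{wald}, and usually combine semicontinuity with compactness \cite{artstein,royset}. Rates in mean are proved in \cite{banholzer}; see \cite{nguyen} for rates without smoothness. It is also known that $\E V_n^\star$ is nondecreasing and that $V_n^\star$ has a deterministic limit \cite{perlman,mak}, but this does not describe the limit in terms of the losses.

Most bounds, including that of \cite{bras}, pass through $\sup_x|V_n(x)-V(x)|$, possibly after localization \cite{bartlett,liang}. This two-sided quantity is well understood. Talagrand \cite{talagrand87} described the obstruction to its convergence, and its expectation is characterized up to universal constants in \cite{martynek} and \cite[Chapters 6 and 11]{talagrand21}, using the Bernoulli theorem of \cite{latala}. However, the minimum is exposed only to the \emph{downward} deviations of $V_n$. These can be arbitrarily smaller than the two-sided ones, so the symmetrization lower bound on which that theory rests is false for them.

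The closest earlier work is due to Vapnik and Chervonenkis \cite{vc}, see also \cite{vapnik}. They treat a stronger property, the convergence of the empirical minimum on every set $\{V\ge a\}$. For bounded losses, they show that it holds if and only if the losses can be approximated from below by families of small entropy per observation. Their theorem is qualitative, and it concerns neither the plain convergence of $V_n^\star$ nor its limit when convergence fails. Approximation from below is also the principle of the small-ball method \cite{mendelson}.

Here we compute the limit of $V_n^\star$ for every family of nonnegative integrable losses. We also prove that approximation from below is optimal at every sample size: up to universal constants,
$$ \E\sup_x\big(V(x)-V_n(x)\big)_+\ \asymp\ \inf_{w\le v}\Big\{\sup_x\big(V(x)-W(x)\big)+\E\sup_x|W_n(x)-W(x)|\Big\},$$
where $W$ and $W_n$ are the true and empirical means of $w$. To our knowledge, both results are new even for bounded losses.

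Section \ref{sec:main} contains the statements and Section \ref{sec:app} two applications. The results on the limit are proved in Section \ref{sec:limit} and those on the rate in Section \ref{sec:rate}.

\bigskip
\textsc{Notations}

We write $\lambda f=\int f\,d\lambda$ for a signed measure $\lambda$, and $\delta_z$ for the unit mass at $z$. We set $a_\pm=\max(\pm a,0)$ and $a\wedge b=\min(a,b)$. The letter $C$ stands for universal positive constants, not necessarily the same at each occurrence.

\section{Main results}\label{sec:main}

Let $Z$ have law $\mu$ on a Polish space $\Z$, and let $\mu_n=\frac1n\sum_{i\le n}\delta_{Z_i}$. Let $\X$ be a nonempty countable set. Our only assumption is that each $v_x:=v(x,\cdot)$, $x\in\X$, is a nonnegative integrable Borel function. Countability serves only for measurability. If $v$ is continuous in $x\in\R^d$, then restricting $x$ to a countable dense set containing a minimizing sequence of $V$ changes neither $V_n^\star$ nor $V^\star$.

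We call a Borel function $g:\Z\to[0,\infty)$ a \emph{relaxed loss} if, for every $k\ge1$,
\begin{equation}\label{eq:relaxed}
\inf_{x\in\X}\ \max_{i\le k}\big(v(x,z_i)-g(z_i)\big)\le0\qquad\text{for $\mu^{\otimes k}$-almost every }(z_1,\dots,z_k).
\end{equation}
Every $v_x$ is a relaxed loss, so that
$$\Vb:=\inf\{\mu g:\ g\text{ is a relaxed loss}\}\le V^\star.$$

The dual objects are lower brackets selected by a bounded number of data points. A \emph{bracket scheme} of size $m$, height $L$ and level $a$ is a family of functions $h_\bs:\Z\to[0,L]$, indexed by the tuples $\bs$ of at most $m$ points of $\Z$ and Borel in $(\bs,z)$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\mu h_\bs\ge a$ for every $\bs$;
\item for every $x\in\X$ and every finite $A\subset\Z$, some tuple $\bs$ of points of $A$ satisfies $v_x\ge h_\bs$ on $A$.
\end{enumerate}
Finally, let $X_n^\star$ be any random variables such that $V_n(X_n^\star)\le V_n^\star+\eta_n$, for a deterministic sequence $\eta_n\to0$.

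\begin{theorem}\label{thm:limit}
\begin{enumerate}[label=(\alph*)]
\item The infimum defining $\Vb$ is attained, and $V_n^\star\to\Vb$ almost surely and in $L^1(\Prob)$. In particular, $V_n^\star\to V^\star$ if and only if every relaxed loss has mean at least $V^\star$.
\item The set $\G$ of relaxed losses with mean $\Vb$ is compact in $L^1(\mu)$. For every finite $\varepsilon$-net $\G_0\subset\G$,
$$\limsup_{n\to\infty}\ \E\min_{g\in\G_0}\frac1n\sum_{i=1}^n|v(X_n^\star,Z_i)-g(Z_i)|\le\varepsilon.$$
\item $\Vb$ is the supremum of the levels of the bracket schemes of finite size and height. Quantitatively, a scheme of size $m$, height $L$ and level $a$ gives
\begin{equation}\label{eq:scheme}
\E V_n^\star\ge a-L\Big(\frac mn+\sqrt{\frac{m\log(n+1)}{n}}\Big).
\end{equation}
Conversely, if $v\le L$, then for all $n\ge1$ and $\varepsilon>0$ there is a scheme of size at most $nL/(2\varepsilon)$, height $L$ and level $\E V_n^\star-\varepsilon$.
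\end{enumerate}
\end{theorem}

\begin{remark}
The limit can lie strictly between $\E\inf_xv(x,Z)$ and $V^\star$. Let $Z$ be uniform on $[0,2\pi]$ and let $v(x,z)=1+\one_{A_x}(z)\cos(xz)$ for integers $x\ge1$, where $A_x$ is $[0,\pi]$ or $(\pi,2\pi]$ according to the parity of $x$. By Kronecker's theorem, the three quantities are $0$, $1/2$ and $1$.
\end{remark}

We turn to the rate. A \emph{minorant} is a real function $w\le v$ such that each $w(x,\cdot)$ is integrable. Let $W(x)$ be its mean, $W_n(x)$ its empirical mean, and $W_n'(x)$ its empirical mean over an independent sample of size $n$. For $\kappa>0$ we define, with infima over all minorants,
\begin{align*}
\mathcal U_n&:=\inf_w\Big\{\sup_x\big(V(x)-W(x)\big)+\E\sup_x|W_n(x)-W(x)|\Big\},\\
\mathcal R_n(\kappa)&:=\inf_w\ \E\sup_x\Big\{\kappa\big[V(x)-W(x)+W_n'(x)-W_n(x)\big]-\big(V(x)-V^\star\big)\Big\}.
\end{align*}
The choice $w=v$ gives the usual uniform bound and its localized form.

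\begin{theorem}\label{thm:rate}
There is a universal constant $c>0$ such that, for all $v$, $\mu$ and $n$:
\begin{enumerate}[label=(\alph*)]
\item The bias of the empirical minimum satisfies
$$\mathcal R_n(c)\le V^\star-\E V_n^\star\le\mathcal R_n(1).$$
\item With a supremum over all regularization terms $R:\X\to[0,\infty]$, $R\not\equiv\infty$,
$$c\,\mathcal U_n\le\sup_R\ \E\big|\inf(V_n+R)-\inf(V+R)\big|\le2\,\mathcal U_n.$$
\end{enumerate}
\end{theorem}

\begin{remark}
If $V$ has a minimizer $x^\star$, then $\E|V_n(x^\star)-V_n^\star|$ equals the bias. Hence $\E|V_n^\star-V^\star|$ is, within a factor $3$, the sum of the bias and of the Monte Carlo error $\E|V_n(x^\star)-V^\star|$. In (a) the constant multiplies the bracket, so (a) gives the exact order of the bias when $\mathcal R_n(c)$ and $\mathcal R_n(1)$ are comparable. There is no such proviso in (b).
\end{remark}

Theorem \ref{thm:rate} rests on the following description of one-sided deviations.

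\begin{theorem}\label{thm:dec}
Let $Z_1,\dots,Z_n$ be independent, not necessarily with the same law, and let $\Pi=\sum_i\delta_{Z_i}$ and $\nu=\E\Pi$. Let $T$ be a finite set of functions with $0\in T$ and $\E t(Z_i)=0$ for all $t\in T$ and all $i$. Assume that $\E\max_{t\in T}(-\Pi t)\le S$, where $S>0$. Then there are sets of functions $G_k$, $k\ge0$, with $\#G_k\le\exp(C2^k)$, and functions $g_t=\sum_{k\ge0}g_{t,k}$ with $g_{t,k}\in G_k$, such that
\begin{align}
\max_t\sum_{k\ge0}\big(2^k\|g_{t,k}\|_\infty+2^{k/2}\|g_{t,k}\|_{L^2(\nu)}\big)&\le CS,\label{eq:d1}\\
\max_t\ \nu|t-g_t|&\le CS,\label{eq:d2}\\
\E\max_t\ \Pi(g_t-t)_+&\le CS.\label{eq:d3}
\end{align}
Conversely, such a decomposition implies $\E\max_t(-\Pi t)\le CS$.
\end{theorem}

Thus the truncated functions $t\wedge g_t$ obey a two-sided bound, while the discarded parts $(t-g_t)_+$ are controlled only through their means.

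\begin{remark}
This yields a converse to rates such as that of \cite{bras}. If $V^\star-\E V_n^\star\le\varepsilon$, then $\{v_x:V(x)\le V^\star+\varepsilon\}$ is covered by $e^{Cn}$ balls of radius $C\varepsilon$ in $L^1(\mu)$. Indeed, apply Theorem \ref{thm:dec} with $S=2n\varepsilon$ to the centered differences $v_x-v_{x_0}$ in any finite subfamily, and keep the terms $g_{t,k}$ with $2^k\le n$. So the rate $n^{-1/q}$ is possible only if the $\varepsilon$-minimizers have entropy $O(\varepsilon^{-q})$ at scale $C\varepsilon$, like Lipschitz functions of $q$ variables.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Importance sampling for Monte Carlo simulation}

To estimate $\E\varphi(Z)$ for a Gaussian $Z$, one may translate $Z$ by a vector $x$ chosen to minimize the second moment of the resulting estimator \cite{lemaire}. This is the first example of \cite{bras}, and it corresponds to
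$$v(x,z)=\varphi^2(z)\,e^{-\langle x,z\rangle+|x|^2/2}.$$
We take it in infinite dimension, as for path-dependent payoffs. Thus $Z$ is a sequence of independent standard Gaussian variables, and $\X$ is a bounded countable subset of $\ell^2$.

\begin{proposition}
Assume that $0<\E|\varphi(Z)|^p<\infty$ for some $p>2$, and let $\omega=\E\sup_{x\in\X}\langle x,Z\rangle$. If $\omega<\infty$, then $V_n^\star\to V^\star$ in $L^1(\Prob)$. If $\omega=\infty$, then $V_n^\star=0<V^\star$ almost surely for every $n$.
\end{proposition}
\begin{proof}
$\bullet$ By H\"older's inequality, $V$ is finite and continuous on $\ell^2$, and $V\ge(\E|\varphi(Z)|)^2>0$.

$\bullet$ Let $\omega=\infty$ and let $\bar Z$ be the sample mean. By Gaussian concentration, $\sup_x\langle x,\bar Z\rangle=\infty$ almost surely. Choose $X$, as a function of $\bar Z$, with $\langle X,\bar Z\rangle\ge a$. Given $\bar Z$, the variables $\langle X,Z_i-\bar Z\rangle$ are centered Gaussian with bounded variance. Hence $V_n(X)\to0$ in probability as $a\to\infty$.

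$\bullet$ Let $\omega<\infty$ and let $g$ be a relaxed loss. If $\X$ is split into finitely many parts, then almost surely one part satisfies the inequality in \eqref{eq:relaxed} at $(Z_1,\dots,Z_k)$ for all $k$. By the Hewitt--Savage law, $g$ is then a relaxed loss for one of the parts. Since $\X$ is totally bounded by Sudakov's inequality, there is $x_0$ in its closure such that $g$ is a relaxed loss for $\X_r=\{x\in\X:|x-x_0|\le r\}$, for every $r>0$.

Fix $\eta>0$ and let $A=\{g<e^{-2\eta}v_{x_0}\}$. If $r$ is small and $Z_1,\dots,Z_k\in A$, then almost surely some $x\in\X_r$ satisfies $\langle x-x_0,Z_i\rangle>\eta$ for all $i$. Summing over $i$ and using Gaussian concentration, we get for large $k$
$$\mu(A)^k\le\Prob\Big(\sup_{x\in\X_r}\langle x-x_0,Z\rangle>\eta\sqrt k\Big)\le e^{-(\eta\sqrt k-\omega)^2/(2r^2)}.$$
Letting $k\to\infty$ and then $r\to0$ gives $\mu(A)=0$. So $\mu g\ge V(x_0)\ge V^\star$, and Theorem \ref{thm:limit}(a) applies.
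\end{proof}

\subsection{Neural networks}

Let $Z=(U,Y)\in\R^{d_0}\times\R$ and $v(x,(u,y))=|\psi(x,u)-y|^2$. The predictors $\psi(x,\cdot)$ are arbitrary Borel functions of finite risk, for instance networks of unbounded width and depth. Let $\Gamma$ be a measurable map from $\R^{d_0}$ to the nonempty closed subsets of $\R$. We say that $\Gamma$ is \emph{memorized} if, for every $k$ and almost every sample $(u_1,\dots,u_k)$,
$$\Gamma(u_1)\times\dots\times\Gamma(u_k)\subset\overline{\{(\psi(x,u_1),\dots,\psi(x,u_k)):x\in\X\}}.$$
The limiting training error of any model is that of a set-valued predictor which chooses its value after seeing the label.

\begin{proposition}
The training error converges, almost surely and in $L^1(\Prob)$, to the minimum of $\E\dist(Y,\Gamma(U))^2$ over all memorized $\Gamma$.
\end{proposition}
\begin{proof}
$\bullet$ If $\Gamma$ is memorized, then $\dist(y,\Gamma(u))^2$ is a relaxed loss, so its mean is at least $\Vb$.

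$\bullet$ Apply Lemma \ref{lem:young} below to $X_n^\star$, with $\mathcal Y=[-\infty,\infty]$, $\xi_x(u,y)=\psi(x,u)$ and
$$d_k=\inf_x\max_{i\le k}|\arctan\psi(x,u_i)-\arctan s_i|,\qquad s_i\in\mathcal Y.$$
By lower semicontinuity and Theorem \ref{thm:limit}(a), some admissible $\pi$ satisfies $\int|s-y|^2d\pi\le\Vb$. Let $\Gamma(u)$ be the support in $\R$ of the conditional law of $s$ given $u$. Since $d_k$ does not depend on the labels and is continuous in $(s_i)$, it vanishes on $\prod_i\Gamma(u_i)$ for almost every $(u_i)$. So $\Gamma$ is memorized, and $\dist(y,\Gamma(u))\le|s-y|$ holds $\pi$-almost everywhere.
\end{proof}

\section{Proof of Theorem \ref{thm:limit}}\label{sec:limit}

\subsection{Limits of joint empirical measures}

We use a compactness argument of Young measure type. Let $\mathcal Y$ be a compact metric space and let $\xi_x:\Z\to\mathcal Y$, $x\in\X$, be Borel maps. For $k\ge1$, let $d_k:\Z^k\times\mathcal Y^k\to[0,\infty)$ be bounded, Borel in the first variable and continuous in the second, with
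$$d_k\big((z_i)_{i\le k},(\xi_x(z_i))_{i\le k}\big)=0\qquad\text{for all }x,z_1,\dots,z_k.$$
We call a probability measure $\pi$ on $\Z\times\mathcal Y$ \emph{admissible} if its first marginal is $\mu$ and $\pi^{\otimes k}d_k=0$ for every $k$.

\begin{lemma}\label{lem:young}
The admissible measures form a weakly compact set. For arbitrary $\X$-valued random variables $X_n$, the random measures $\pi_n=\frac1n\sum_{i\le n}\delta_{(Z_i,\xi_{X_n}(Z_i))}$ form a tight sequence, and each of their limit points in law is almost surely admissible.
\end{lemma}
\begin{proof}
The map $z\mapsto d_k(z,\cdot)$ is bounded and Borel with values in the separable Banach space $\mathcal C(\mathcal Y^k)$. It is therefore a limit in $L^1(\mu^{\otimes k})$ of bounded continuous maps. Hence $Q\mapsto Qd_k$ is weakly continuous on the set of probability measures on $\Z^k\times\mathcal Y^k$ with first marginal $\mu^{\otimes k}$. This set is compact, and the first claim follows.

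The measures $\E\pi_n$ have first marginal $\mu$, so $(\pi_n)$ is tight. Let $\pi$ be its limit in law along a subsequence. Its first marginal is $\mu$, since $\mu_n\to\mu$ weakly almost surely. Let $Q_n$ be the joint law of the pairs $(Z_i,\xi_{X_n}(Z_i))$ at $k$ distinct indices, drawn uniformly and independently of everything else. Then $Q_n$ has first marginal $\mu^{\otimes k}$ and $Q_nd_k=0$. It is within $k^2/n$ of $\E\pi_n^{\otimes k}$ in total variation, so it converges weakly to $\E\pi^{\otimes k}$. Thus $\E[\pi^{\otimes k}d_k]=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}(a)}

\begin{proof}
We take $\mathcal Y=[0,\infty]$, $\xi_x=v_x$, $X_n=X_n^\star$ and
$$d_k(z,y)=\inf_x\max_{i\le k}\big(e^{-y_i}-e^{-v(x,z_i)}\big)_+.$$
A Borel function $g:\Z\to[0,\infty)$ is then a relaxed loss if and only if the law of $(Z,g(Z))$ is admissible.

Let $\pi(dz,dy)=\mu(dz)\pi_z(dy)$ be admissible with $\int y\,d\pi<\infty$, and let $g_\pi(z)$ be the smallest point of the support of $\pi_z$. This function is Borel and almost everywhere finite. For almost every $(z_i)$, the continuous function $d_k((z_i),\cdot)$ vanishes on the product of the supports of the $\pi_{z_i}$, and in particular at $(g_\pi(z_i))$. So $g_\pi$ is a relaxed loss, and
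\begin{equation}\label{eq:edge}
\int y\,d\pi\ge\mu g_\pi\ge\Vb.
\end{equation}
If $\int y\,d\pi=\Vb$, then $g_\pi\in\G$ and $\pi$ is the law of $(Z,g_\pi(Z))$.

By \eqref{eq:relaxed}, every relaxed loss $g$ satisfies
\begin{equation}\label{eq:upper}
V_n^\star\le\mu_ng\quad\text{almost surely},
\end{equation}
so that $\E V_n^\star\le\Vb$. If $\pi_n\to\pi$ in law along a subsequence, then lower semicontinuity and \eqref{eq:edge} give, along this subsequence,
$$\Vb\le\E\int y\,d\pi\le\liminf_n\E V_n(X_n^\star)\le\Vb.$$
Therefore $\E V_n^\star\to\Vb$, and every limit point $\pi$ is almost surely the law of $(Z,g(Z))$ for some $g\in\G$. In particular $\G$ is not empty.

Fix $g\in\G$. By \eqref{eq:upper},
$$\E|V_n^\star-\Vb|\le(\Vb-\E V_n^\star)+\E|\mu_ng-\mu g|\longrightarrow0,$$
and $\limsup_nV_n^\star\le\Vb$ almost surely. Finally, cut the sample into blocks of size $k$ and minimize on each block separately. Since $v\ge0$, this gives $\liminf_nV_n^\star\ge\E V_k^\star$ almost surely, for every $k$.
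\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}(b)}

\begin{proof}
Fix $\eta>0$. For $g\in\G$, choose a bounded continuous $\tilde g$ with $\mu|g-\tilde g|\le\eta$, and set
$$H_g(\pi)=2\int(\tilde g(z)-y)_+\,d\pi.$$
This functional is bounded and continuous. Two elements $g,g'$ of $\G$ have the same mean, so $\mu|g-g'|=2\mu(g-g')_+$. Hence, if $\pi'$ is the law of $(Z,g'(Z))$,
\begin{equation}\label{eq:H}
\big|H_g(\pi')-\mu|g-g'|\big|\le2\eta.
\end{equation}

Let $g_j\in\G$. Along a subsequence, the laws of $(Z,g_j(Z))$ converge to an admissible $\pi$ with $\int y\,d\pi\le\Vb$. By \eqref{eq:edge}, $\pi$ is the law of $(Z,g(Z))$ for some $g\in\G$. Then \eqref{eq:H} gives $\limsup_j\mu|g-g_j|\le4\eta$ for every $\eta$, which proves compactness.

For $g\in\G_0$, \eqref{eq:upper} gives
$$\mu_n|v_{X_n^\star}-g|=\mu_n(v_{X_n^\star}-g)+2\mu_n(g-v_{X_n^\star})_+\le\eta_n+2\mu_n|g-\tilde g|+H_g(\pi_n).$$
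By \eqref{eq:H} and the proof of (a), every limit point $\pi$ of $(\pi_n)$ satisfies $\min_{g\in\G_0}H_g(\pi)\le\varepsilon+2\eta$ almost surely. The upper limit in the statement is thus at most $\varepsilon+4\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}(c)}

Inequality \eqref{eq:scheme} is the sample compression argument of \cite{littlestone}. The converse borrows the greedy selection of points from the container method in combinatorics, where \cite{campos} is the closest statement, and uses a potential of the random playout type \cite{rakhlin}.

\begin{proof}
Consider a scheme of level $a\in[0,L]$, the case $a<0$ being trivial. For each of the at most $(n+1)^m$ tuples $I$ of at most $m$ indices, let $\zeta_I=\sum_{i\notin I}(\mu h_{Z_I}-h_{Z_I}(Z_i))$. Then $nV_n^\star\ge(n-m)a-\max_I\zeta_I$. Hoeffding's lemma, applied conditionally on $Z_I$, gives $\E e^{s\zeta_I}\le e^{ns^2L^2/8}$. Hence $\E\max_I\zeta_I\le L\sqrt{nm\log(n+1)}$, which proves \eqref{eq:scheme}. In particular, every level is at most $\Vb$.

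Assume now that $v\le L$. For a tuple $\bs$, with repetitions allowed, define
$$M(\bs)=\inf_x\sum_{z\in\bs}v(x,z),\qquad\Phi(\bs)=\frac1n\sum_{j=0}^{n-1}\E M(\bs,Z_1,\dots,Z_j),\qquad\tilde h_\bs(z)=\Phi(\bs,z)-\Phi(\bs).$$
Then $0\le\tilde h_\bs\le L$. When we integrate in $z$ the sum telescopes, and the superadditivity of $M$ gives
$$\mu\tilde h_\bs=\frac1n\big(\E M(\bs,Z_1,\dots,Z_n)-M(\bs)\big)\ge\E V_n^\star.$$
Given $x$ and $A$, start from the empty tuple. As long as some $z\in A$ satisfies $v(x,z)<\tilde h_\bs(z)-\varepsilon$, append it to $\bs$. The quantity $\Phi(\bs)-\sum_{z\in\bs}v(x,z)$ is initially nonnegative and increases by more than $\varepsilon$ at each step. It never exceeds $nL/2$, as we see by taking $x$ in the infimum defining $M$. So the procedure stops after at most $nL/(2\varepsilon)$ steps, and $h_\bs=(\tilde h_\bs-\varepsilon)_+$ is the required scheme.

For unbounded $v$, any scheme for $v\wedge L$ is a scheme for $v$, and the empirical minimum of $v\wedge L$ is at least $V_n^\star\wedge(L/n)$. Letting $L\to\infty$, $n\to\infty$ and $\varepsilon\to0$ in this order gives levels arbitrarily close to $\Vb$.
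\end{proof}

\section{Proof of Theorems \ref{thm:rate} and \ref{thm:dec}}\label{sec:rate}

\subsection{Bernoulli processes and positive parts}

The following statement combines \cite[Theorem 1.1]{latala} with the majorizing measure theorem \cite[Chapter 2]{talagrand21}.

\begin{theorem}\label{thm:BL}
Let $A\subset\R^n$ be finite and let $b(A)=\E\max_{a\in A}\sum_i\epsilon_ia_i$, where the $\epsilon_i$ are independent uniform signs. There are sets $N_k\subset\R^n$ with $\#N_k\le2^{2^k}$, $k\ge0$, such that every $a\in A$ can be written $a=a'+a''$ with
$$\|a'\|_{\ell^1}+\sum_{k\ge0}2^{k/2}\dist_{\ell^2}(a'',N_k)\le Cb(A).$$
\end{theorem}

The usual contraction principle requires two-sided control. The next lemma replaces it.

\begin{lemma}\label{lem:pos}
Let $Z_i$ and $\nu$ be as in Theorem \ref{thm:dec}. Let $\theta_i$ be independent uniform variables in $\{0,1\}$, independent of the $Z_i$, and let $\Pi^\theta=\sum_i\theta_i\delta_{Z_i}$. For every finite family of integrable functions $u$,
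$$\E\max_u\big(\Pi^\theta u_+-\nu u_-\big)\le\E\max_u\Pi^\theta u.$$
\end{lemma}
\begin{proof}
We replace the terms one at a time, conditionally on the others. Let $\zeta=(\theta_i,Z_i)$ have law $P$ and write $u(\zeta)=\theta_iu(Z_i)$, so that $2Pu_-=\E u(Z_i)_-$. It suffices to prove that, for any real numbers $a_u$,
\begin{equation}\label{eq:onestep}
\E\max_u\big(a_u+u(\zeta)_+-2Pu_-\big)\le\E\max_u\big(a_u+u(\zeta)\big).
\end{equation}
Let $u^s$ be a measurable choice of maximizer on the left when $\zeta=s$, and let $B=\{s:u^s(s)\le0\}$. Since $B\supset\{\theta_i=0\}$, we have $P(B)\ge1/2$. Set $\zeta'=\zeta$ if $\zeta\notin B$, and otherwise draw $\zeta'$ independently from $P(\cdot\mid B)$. Then $\zeta'$ has law $P$, and
$$\E u^{\zeta'}(\zeta)=\E u^\zeta(\zeta)_++\frac1{P(B)}\iint_{B\times B}u^{s'}(s)\,P(ds)P(ds')\ge\E\big[u^\zeta(\zeta)_+-2P(u^\zeta)_-\big].$$
Choosing $u=u^{\zeta'}$ on the right of \eqref{eq:onestep} concludes the proof.
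\end{proof}

\subsection{Proof of Theorem \ref{thm:dec}}

As in \cite{martynek,talagrand21}, we apply Theorem \ref{thm:BL} conditionally on the sample and work with truncated distances. The difficulty is that the Bernoulli average of $T$ may be arbitrarily large. We only control that of a random subset, which contains each fixed $t$ with probability at least $3/4$. A median and a packing argument show that this is enough.

\begin{proof}
By homogeneity we take $S=1$. For a measure $\lambda$ and $\tau>0$, let
$$\|u\|_{\lambda,\tau}=\Big(\int(u/\tau)^2\wedge1\,d\lambda\Big)^{1/2}.$$
This quantity is nonincreasing in $\tau$ and satisfies the triangle inequality. When $\lambda=\Pi$, we identify $u$ with the vector $(u(Z_i))_i$ and use the same notation for all vectors of $\R^n$.

\medskip
\emph{Step 1: a random subset.} The $t(Z_i)$ are centered, so conditioning on $\theta$ and on the $Z_i$ with $\theta_i=1$ and using Jensen's inequality gives
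\begin{equation}\label{eq:thin}
\E D\le1,\qquad\text{where }D=\E_\theta\max_t(-\Pi^\theta t)\ge0.
\end{equation}
Since $0\in T$, we also have $\E(\Pi t)_+=\E(\Pi t)_-\le1$ for each $t$. Let $T_Z=\{t:\Pi t\le8\}$ if $D\le8$, and $T_Z=\emptyset$ otherwise. By Markov's inequality,
\begin{equation}\label{eq:member}
\Prob(t\in T_Z)\ge3/4\qquad\text{for every }t\in T.
\end{equation}
With $\epsilon_i=1-2\theta_i$ we have $\sum_i\epsilon_it(Z_i)=\Pi t-2\Pi^\theta t$. Hence $b(T_Z)\le24$ whenever $T_Z\ne\emptyset$.

Let $N_k$ be the random sets given by Theorem \ref{thm:BL} for $T_Z$. They can be chosen measurably: round the coordinates to multiples of $1/n$, which leaves countably many cases, and include the rounding error in $a'$.

\medskip
\emph{Step 2: deterministic scales.} Let $\Lambda_k=\{2^j:j\in\mathbb Z,\ j\ge-2k\}$. For $t\in T_Z$, let $\rho_k(t)$ be the smallest $\tau\in\Lambda_k$ such that $\|t-y\|_{\Pi,\tau}\le2\cdot2^{k/2}$ for some $y\in N_k$. For $t\notin T_Z$, set $\rho_k(t)=\infty$. We claim that
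\begin{equation}\label{eq:rho}
\sum_k2^k\rho_k(t)\le C\qquad\text{for }t\in T_Z.
\end{equation}
Write $(t(Z_i))_i=a'+a''$ as in Theorem \ref{thm:BL}, and let $\alpha_k$ be the smallest $\tau\in\Lambda_k$ with $\|a'\|^2_{\Pi,\tau}\le2^k$. Then $\rho_k(t)\le\alpha_k+2^{1-k/2}\dist_{\ell^2}(a'',N_k)$. Set $q_j=\|a'\|^2_{\Pi,2^j}$. If $\alpha_k=2^{j+1}>4^{-k}$, then $2^k<q_j$. Therefore
$$\sum_k2^k\alpha_k\le2+4\sum_{j\in\mathbb Z}2^jq_j\le2+16\|a'\|_{\ell^1},$$
because $\sum_j2^j\big((2^{-j}a)^2\wedge1\big)\le4|a|$ for every real $a$. This proves \eqref{eq:rho}.

Let $\tau_k(t)$ be the smallest $\tau\in\Lambda_k$ such that $\Prob(\rho_k(t)\le\tau)\ge1/2$. By \eqref{eq:member} it exists, and $\Prob(\tau_k(t)\le\rho_k(t)<\infty)\ge1/4$. Taking expectations in \eqref{eq:rho} on the event $\{t\in T_Z\}$ gives
\begin{equation}\label{eq:tau}
\sum_k2^k\tau_k(t)\le C\qquad\text{for every }t\in T.
\end{equation}
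In particular $4^{-k}\le\tau_k(t)\le C2^{-k}$, so $\tau_k$ takes at most $k+C$ values.

\medskip
\emph{Step 3: deterministic nets.} Fix $k$ and $\tau$, and let $M=8\cdot2^{2^k}$. Suppose that $t^1,\dots,t^M\in T$ satisfy $\tau_k(t^j)=\tau$ and $\|t^j-t^l\|^2_{\nu,\tau}>50\cdot2^k$ for $j\ne l$. A sum $\Sigma$ of independent variables with values in $[0,1]$ satisfies $\E e^{-\Sigma}\le e^{-\E\Sigma/2}$. Hence
$$\Prob\big(\exists j\ne l:\ \|t^j-t^l\|^2_{\Pi,\tau}\le16\cdot2^k\big)\le M^2e^{-9\cdot2^k}\le1/4.$$
Outside this event, each $y\in N_k$ is within $2\cdot2^{k/2}$ of at most one $t^j$, so at most $M/8$ indices satisfy $\rho_k(t^j)\le\tau$. The expected number of such indices is thus at most $M/8+M/4$. By the definition of $\tau_k$ it is at least $M/2$, a contradiction.

We now take a maximal separated subset of each level set of $\tau_k$. This gives, for every $t$, a function $t_k\in T$ with
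\begin{equation}\label{eq:net}
\|t-t_k\|^2_{\nu,\tau_k(t)}\le C2^k,
\end{equation}
such that the pair $(t_k,\tau_k(t))$ takes at most $\exp(C2^k)$ values as $t$ varies.

For $k=0$ we redefine $t_0=0$ and $\tau_0(t)=1$. Then \eqref{eq:tau} and \eqref{eq:net} remain true, because
\begin{equation}\label{eq:single}
\int t^2\wedge|t|\,d\nu\le C.
\end{equation}
To see this, let $Q=(\sum_it(Z_i)^2)^{1/2}$. The Marcinkiewicz--Zygmund inequality gives $\E Q\le C\,\E|\Pi t|\le C$. If $Q_i$ denotes $Q$ without its $i$th term, then $Q\ge\sum_it(Z_i)^2/(|t(Z_i)|+Q_i)$. By independence and Jensen's inequality, $\int t^2/(|t|+C)\,d\nu\le C$, which is \eqref{eq:single}.

\medskip
\emph{Step 4: the decomposition.} Fix $t$ and write $\tau_k=\tau_k(t)$ and $\sigma_k=\tau_k+\tau_{k+1}$. Let $g_{t,k}$ be the function $t_{k+1}-t_k$ clipped to $[-\sigma_k,\sigma_k]$. As $t$ varies, it ranges over a set $G_k$ of at most $\exp(C2^k)$ functions. By \eqref{eq:net},
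$$\|g_{t,k}\|_{L^2(\nu)}=\sigma_k\|t_{k+1}-t_k\|_{\nu,\sigma_k}\le C2^{k/2}\sigma_k,$$
so \eqref{eq:d1} follows from \eqref{eq:tau}.

Let $A_j=\{|t-t_j|>\tau_j\}$, so that $\nu(A_j)\le C2^j$. At a point lying in no $A_j$, nothing is clipped and $g_t=\lim_jt_j=t$. If the first set containing the point is $A_j$ with $j\ge1$, the terms with $k\le j-2$ are not clipped and add up to $t_{j-1}$, so $|t-g_t|\le3\sum_{k\ge j-1}\tau_k$. On $A_0$ we have $|t-g_t|\le C|t|$. By \eqref{eq:single} and \eqref{eq:tau},
$$\nu|t-g_t|\le C+C\sum_{j\ge1}2^j\sum_{k\ge j-1}\tau_k\le C,$$
which is \eqref{eq:d2}.

\medskip
\emph{Step 5: the negative part.} Bernstein's inequality and a union bound show that for $s\ge C$, with probability at least $1-e^{-s}$,
$$|(\Pi-\nu)g|\le Cs\big(2^k\|g\|_\infty+2^{k/2}\|g\|_{L^2(\nu)}\big)\qquad\text{for all }k\text{ and all }g\in G_k.$$
The same holds for $\Pi^\theta-\nu/2$. So \eqref{eq:d1} implies
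\begin{equation}\label{eq:chain}
\E\max_t|(\Pi-\nu)g_t|+\E\max_t|(\Pi^\theta-\nu/2)g_t|\le CS.
\end{equation}
Let $u_t=g_t-t$. Since $\nu t=0$, we have $\Pi^\theta u_t=(\Pi^\theta-\nu/2)g_t+\frac12\nu u_t-\Pi^\theta t$. Hence $\E\max_t\Pi^\theta u_t\le C$ by \eqref{eq:chain}, \eqref{eq:d2} and \eqref{eq:thin}. Lemma \ref{lem:pos} and \eqref{eq:d2} then give $\E\max_t\Pi^\theta(u_t)_+\le C$. Jensen's inequality in $\theta$ yields \eqref{eq:d3}.

The converse follows from \eqref{eq:chain} and the identity $-\Pi t=(\nu-\Pi)g_t-\nu u_t+\Pi u_t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

We first add a drift to Theorem \ref{thm:dec}, by duality and tensorization. The use of tensorization for this purpose comes from the Gaussian comparison results of \cite{liu,vanhandel}. Let $\mu_n'$ be an independent copy of $\mu_n$ and let $\Delta=\mu_n'-\mu_n$.

\begin{lemma}\label{lem:drift}
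There is a universal $c>0$ with the following property. Let $e:\X\to\R$ and assume that $b:=\E\sup_x\{V(x)-V_n(x)-e(x)\}$ is finite. Then there are integrable functions $p_x\ge0$ such that
$$\E\sup_xA_x(p)\le b,\qquad\text{where }A_x(p)=c\,\mu p_x+c\,\Delta(v_x-p_x)-e(x).$$
\end{lemma}
\begin{proof}
\emph{Duality.} Assume first that $\X$ is finite. We show that $\inf_p\E\max_xA_x(p)\le b$. We have $\E\max_xA_x(p)=\max_{\hat X}\E A_{\hat X}(p)$, where $\hat X$ ranges over the randomized choices of a point of $\X$ given the two samples. These choices form a convex weak$^*$ compact subset of $(L^\infty)^\X$, and $\E A_{\hat X}(p)$ is affine and continuous in each argument. By the minimax theorem \cite{sion}, it suffices to prove that $\inf_p\E A_{\hat X}(p)\le b$ for each fixed $\hat X$.

This infimum is $-\infty$ unless
\begin{equation}\label{eq:dual}
\E[\one_{\hat X=x}\,\Delta f]\le\Prob(\hat X=x)\,\mu f\qquad\text{for all }x\text{ and all integrable }f\ge0.
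\end{equation}
So we assume \eqref{eq:dual}. Taking $p=0$, it remains to prove that
\begin{equation}\label{eq:goal}
\E\Delta v_{\hat X}\le C\big(b+\E e(\hat X)\big),
\end{equation}
and to set $c=1/C$.

\medskip
\emph{Tensorization.} Let $(\mu_n^l,\Delta^l,\hat X^l)$, $l\le N$, be independent copies of $(\mu_n,\Delta,\hat X)$, and let $\hat{\mathbf X}=(\hat X^l)_l$. Fix $\eta>0$ and a minimizer $x_0$ of $e$, and set
$$\X_N=\Big\{\bx\in\X^N:\ \sum_le(x^l)\le N\big(\E e(\hat X)+\eta\big)\Big\}.$$
We place the $l$th sample in the $l$th of $N$ disjoint copies of $\Z$. For $\bx\in\X_N$, let $t_\bx$ be equal on the $l$th copy to $(v_{x^l}-v_{x_0})/n$ minus its mean. This family contains $0$, and
$$\E\max_{\bx\in\X_N}(-\Pi t_\bx)=\E\max_{\bx\in\X_N}\sum_l(\mu-\mu_n^l)v_{x^l}\le N\big(b+\E e(\hat X)+\eta\big)=:S.$$
Here $S>0$, because $b\ge-e(x_0)$. We apply Theorem \ref{thm:dec} to these $Nn$ independent points, and let $p^l_\bx$ be the restriction of $n(t_\bx-g_{t_\bx})_+$ to the $l$th copy. Note that $t-(t-g_t)_+=g_t-(g_t-t)_+$ and that $\Delta^l$ vanishes on constants. So \eqref{eq:d2}, \eqref{eq:d3} and \eqref{eq:chain} give
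$$\max_{\bx\in\X_N}\sum_l\mu p^l_\bx\le CS,\qquad\E\max_{\bx\in\X_N}\Big|\sum_l\Delta^l\big(v_{x^l}-v_{x_0}-p^l_\bx\big)\Big|\le CS.$$
By \eqref{eq:dual} and independence, $\E[\one_{\hat{\mathbf X}=\bx}\Delta^lp^l_\bx]\le\Prob(\hat{\mathbf X}=\bx)\,\mu p^l_\bx$. Summing over $l$ and $\bx\in\X_N$ and using the last display, we get
$$\E\Big[\one_{\hat{\mathbf X}\in\X_N}\,\frac1N\sum_l\Delta^l\big(v_{\hat X^l}-v_{x_0}\big)\Big]\le C\big(b+\E e(\hat X)+\eta\big).$$
As $N\to\infty$, the indicator tends to $1$ in probability, and the average tends to $\E\Delta v_{\hat X}$ in $L^1$. Letting $\eta\to0$ proves \eqref{eq:goal}.

\medskip
\emph{Countable $\X$.} Let finite sets $\X^j$ increase to $\X$, and choose $p^j$ with $\E\max_{x\in\X^j}A_x(p^j)\le b+1/j$. Set $p^j_x=0$ for $x\notin\X^j$. For $x\in\X^j$ we have $c\,\mu p_x^j\le b+1+e(x)$, so each sequence $(p^j_x)_j$ is bounded in $L^1(\mu)$. By the theorem of Koml\'os \cite{komlos} and a diagonal argument, the Ces\`aro means $\bar p^j$ of some subsequence satisfy $\bar p^j_x\to p_x$ almost everywhere for every $x$, with $p_x$ integrable.

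Fix a finite $\X'\subset\X$ and $x_0\in\X'$. Discarding finitely many terms of the subsequence does not change $p$, so by convexity we may assume that $\limsup_j\E\max_{x\in\X'}A_x(\bar p^j)\le b$. The variable
$$\max_{x\in\X'}A_x(\bar p^j)-c\,\Delta(v_{x_0}-\bar p^j_{x_0})$$
is at least $-e(x_0)$, and the subtracted term is centered, as is its limit. Fatou's lemma, applied to $\mu\bar p^j_x$ and then to this variable, gives $\E\max_{x\in\X'}A_x(p)\le b$. We conclude by letting $\X'$ increase to $\X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(a) With $e=V-V^\star$, we have $V^\star-V_n^\star=\sup_x\{V(x)-V_n(x)-e(x)\}$. Every minorant satisfies $V-V_n\le V-W+\E W_n'-W_n$, so the upper bound follows from Jensen's inequality. The lower bound is Lemma \ref{lem:drift}, with $w(x,\cdot)=v_x-p_x$.

(b) Let $D_n=\E\sup_x(V(x)-V_n(x))_+$, and let $\mathcal E_n$ be the supremum in the statement. The variable $\xi=\inf(V+R)-\inf(V_n+R)$ has a nonnegative mean, so $\E|\xi|\le2\E\xi_+\le2D_n$. If $R=M-V$ on $\{V\le M\}$ and $R=\infty$ elsewhere, then $\xi=\sup_{V\le M}(V-V_n)$. Letting $M\to\infty$, we obtain
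$$D_n\le\mathcal E_n\le2D_n.$$
Clearly $D_n\le\mathcal U_n$, and it remains to prove that $\mathcal U_n\le CD_n$ when $D_n$ is finite.

Lemma \ref{lem:drift} with $e=0$ gives a minorant such that $\E\sup_x(V(x)-W(x)+\zeta_x)\le D_n/c$, where $\zeta_x=W_n'(x)-W_n(x)$. Since $\zeta_x$ is centered and $V\ge W$, both $\sup_x(V(x)-W(x))$ and $\E\sup_x\zeta_x$ are at most $D_n/c$. For any fixed $x_0$,
$$\E|\zeta_{x_0}|\le2\,\E|V_n(x_0)-V(x_0)|+2\big(V(x_0)-W(x_0)\big)\le4D_n+2D_n/c.$$
By Jensen's inequality and the symmetry of the process $\zeta$,
$$\E\sup_x|W_n(x)-W(x)|\le\E\sup_x|\zeta_x|\le2\,\E\sup_x\zeta_x+\E|\zeta_{x_0}|\le CD_n.$$
Thus $\mathcal U_n\le CD_n$. We may decrease $c$ so that the same constant serves in (a) and (b), since \eqref{eq:goal} remains true with a larger $C$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{artstein} Z. Artstein and R. J.-B. Wets. Consistency of minimizers and the SLLN for stochastic programs. \emph{J. Convex Anal.} 2, 1995.
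\bibitem{banholzer} D. Banholzer, J. Fliege and R. Werner. On rates of convergence for sample average approximations in the almost sure sense and in mean. \emph{Math. Program.} 191, 2022.
\bibitem{bartlett} P. L. Bartlett and S. Mendelson. Empirical minimization. \emph{Probab. Theory Related Fields} 135, 2006.
\bibitem{latala} W. Bednorz and R. Lata{\l}a. On the boundedness of Bernoulli processes. \emph{Ann. of Math.} 180, 2014.
\bibitem{martynek} W. Bednorz and R. Martynek. The suprema of infinitely divisible processes. \emph{Ann. Probab.} 50, 2022.
\bibitem{bras} P. Bras. A note on $L^1$-convergence of the empiric minimizer for unbounded functions with fast growth. arXiv preprint, 2023.
\bibitem{campos} M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. arXiv preprint, 2024.
\bibitem{komlos} J. Koml\'os. A generalization of a problem of Steinhaus. \emph{Acta Math. Acad. Sci. Hungar.} 18, 1967.
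\bibitem{lemaire} V. Lemaire and G. Pag\`es. Unconstrained recursive importance sampling. \emph{Ann. Appl. Probab.} 20, 2010.
\bibitem{liang} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{littlestone} N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, 1986.
\bibitem{liu} J. Liu. Simple and sharp generalization bounds via lifting. arXiv preprint, 2025.
\bibitem{mak} W.-K. Mak, D. P. Morton and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Oper. Res. Lett.} 24, 1999.
\bibitem{mendelson} S. Mendelson. Learning without concentration. \emph{J. ACM} 62, 2015.
\bibitem{nguyen} H. D. Nguyen, J. Westerhout and X. Guo. On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153, 2026.
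\bibitem{perlman} M. D. Perlman. On the strong consistency of approximate maximum likelihood estimators. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1972.
\bibitem{rakhlin} A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. \emph{NIPS}, 2012.
\bibitem{royset} J. O. Royset and R. J.-B. Wets. Variational analysis of constrained M-estimators. \emph{Ann. Statist.} 48, 2020.
\bibitem{sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.} 8, 1958.
\bibitem{talagrand87} M. Talagrand. The Glivenko--Cantelli problem. \emph{Ann. Probab.} 15, 1987.
\bibitem{talagrand21} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}. 2nd edition, Springer, 2021.
\bibitem{vanhandel} R. van Handel. On the subgaussian comparison theorem. arXiv preprint, 2025.
\bibitem{vapnik} V. N. Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.
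\bibitem{vc} V. N. Vapnik and A. Ya. Chervonenkis. The necessary and sufficient conditions for consistency in the empirical risk minimization method. \emph{Pattern Recognition and Image Analysis} 1, 1991.
\end{thebibliography}

\end{document}
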